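# A Newton-MR algorithm with optimal operation complexity for every Hessian spectral set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Roosta proved that Newton-MR finds an $\varepsilon$-stationary point with $O(\varepsilon^{-3/2})$ gradients and Hessian-vector products, under five assumptions. We consider a much larger family of problems, in which the Hessian is Lipschitz and its positive eigenvalues stay near an arbitrary compact set $S\ni0$. For every $S$ we determine the dimension-free operation complexity up to an absolute constant. One deterministic Newton-MR variant attains it without knowing $S$, and the lower bound holds for all randomized algorithms. The complexity is $\Theta(\varepsilon^{-3/2})$ exactly when $S$ is finite, and $\Theta(\varepsilon^{-3/2}\log(1/\varepsilon))$ under a spectral gap. Every exponent between $3/2$ and $7/4$ occurs. Under three of the five original assumptions, the same algorithm needs only $O(\log\log(1/\varepsilon))$ iterations and $O(\log(1/\varepsilon))$ operations.

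## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is bounded below, has an $L_H$-Lipschitz Hessian, and need not be convex. In high dimension, Newton-type methods obtain their steps from a Krylov solver. Their cost is then measured by the *operation complexity*, the total number of function values, gradients and Hessian-vector products.

Newton-MR [4] uses MINRES [3] as this solver. Liu and Roosta [1] extended it to non-convex problems by using the ability of MINRES to detect non-positive curvature (NPC) [2]. Their main results [1, Theorems 3 and 4] give $\|\nabla f(x)\|\le\varepsilon$ within $O(\varepsilon^{-3/2})$ iterations and operations. Besides smoothness, they assume two regularity properties of the Krylov subspaces and a condition on the spectrum.

Some structural assumption is necessary. With only a Lipschitz gradient and Hessian, the optimal gradient complexity is $\Theta(\varepsilon^{-7/4})$ [8, 10, 11]. We ask how the complexity depends on the location of the Hessian's eigenvalues, and whether one algorithm can be optimal wherever they lie.

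> **Contributions and Main Results (Informal)**
>
> **(1)** Suppose the positive Hessian eigenvalues lie near a compact set $S\ni0$. No Krylov regularity is assumed.
>
> - **(1.i)** Algorithm 2 needs $O(\varepsilon^{-3/2})$ iterations and order $\mathcal Q_S(\varepsilon)$ operations, where $\mathcal Q_S$ is defined in (2) by a polynomial extremal problem (Theorems 2 and 3). It knows neither $S$ nor $L_H$.
> - **(1.ii)** For every $S$, every randomized algorithm needs order $\mathcal Q_S(\varepsilon)$ operations (Theorem 6).
> - **(1.iii)** Second-order optimality costs one more logarithmic factor (Theorem 5).
>
> **(2)** Assumptions 1–3 of [1] imply ours, and they also imply the Polyak–Łojasiewicz inequality. Under them, the $O(\varepsilon^{-3/2})$ bounds of [1] improve to $O(\log\log(1/\varepsilon))$ iterations and $O(\log(1/\varepsilon))$ operations (Theorem 4).

| Problem class | Earlier bound | This paper |
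|---|---|---|
| Assumptions of [1] | $O(\varepsilon^{-3/2})$ [1] | $O(\log(1/\varepsilon))$ |
| $S$ has $r$ points | $O(\sqrt{L/\gamma}\,K_\varepsilon)$ | $\Theta(rK_\varepsilon)$ |
| $S=\{0\}\cup[\mu,L]$ | $O(\sqrt{L/\gamma}\,K_\varepsilon)$ | $\Theta(\sqrt{L/\mu}\,\log(L/\gamma)\,K_\varepsilon)$ |
| $S$ a Cantor set with parameter $\beta\in(0,\frac12)$ | $O(\varepsilon^{-7/4})$ | $\Theta(\varepsilon^{-(3+\beta)/2})$ |
| $S=[0,\ell]\cup[\mu,L]$, $\ell>0$ | $O(\sqrt{L/\gamma}\,K_\varepsilon)$ | $\Theta(\sqrt{\ell L/(\gamma\mu)}\,\log(L/\ell)\,K_\varepsilon)$ |
| $S=[0,L]$ | $\Theta(\sqrt{L/\gamma}\,K_\varepsilon)$ [8, 10, 11] | recovered |

*Table 1. Dimension-free operation complexity as $\varepsilon\to0$. Here $\gamma=\sqrt{L_H\varepsilon}$, $K_\varepsilon=\Delta\sqrt{L_H}\,\varepsilon^{-3/2}$, and $\Delta$ bounds the initial optimality gap. The unreferenced earlier bounds are the general bound of [8] for an $L$-Lipschitz gradient. The sets are specified in Proposition 1.*

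The remainder of this section gives notation and related work. Section 2 analyzes the MINRES subroutine, Section 3 presents Newton-MR and its guarantees, and Section 4 proves the lower bound. Section 5 concludes. The estimates behind Table 1 are in Appendix A.

#### Notation and Definitions

We write $g=\nabla f$, $H=\nabla^2f$, $g_k=g(x_k)$, $H_k=H(x_k)$ and $f^\star=\inf f$. Norms are Euclidean or spectral. We let $\mathcal K_t(H,b)=\operatorname{Span}\{b,\dots,H^{t-1}b\}$ and $\mathcal K_0=\{0\}$. Arithmetic is exact, and $0<\varepsilon\le 1/4$.

The letters $C,c$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. Outside Table 1, $O(\cdot)$ may hide problem and algorithm parameters, but never $d$, $\varepsilon$ or the failure probability $\delta$.

**Definition 1 (Relevant Eigenvalues [1]).** An eigenvalue of $H$ is *$b$-relevant* if $b$ is not orthogonal to its eigenspace.

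**Definition 2 (Halving Degree).** A *spectral set* is a compact set $S\subset[0,\infty)$ containing $0$. We put $L=\max S$. For $\tau>0$, let $n_S(\tau)$ be the least degree of a real polynomial $P$ with
$$P(0)=1,\qquad |P|\le\tfrac12\ \text{ on } S+[\tau,2\tau].$$

Chebyshev polynomials give
$$1\le n_S(\tau)\le C\big(1+\sqrt{L/\tau}\big). \tag{1}$$
The complexity will be expressed through
$$\mathcal Q_S(\varepsilon)=\Delta L_H^2\,\sup_{\tau\ge\gamma}\frac{n_S(\tau)}{\tau^3},\qquad \gamma=\sqrt{L_H\varepsilon}. \tag{2}$$
The term $\tau=\gamma$ equals $n_S(\gamma)K_\varepsilon$. It is the optimal number of Newton steps multiplied by the cost of halving the residual of one shifted linear system.

#### Complexity of Related Algorithms

Cubic regularization [5] needs $O(K_\varepsilon)$ iterations, which is optimal [6]. Newton-CG reaches $\tilde O(\varepsilon^{-7/4})$ operations [7], also without knowledge of the constants [12]. Restarted accelerated gradient methods remove the logarithm [8, 9]. Zhou [10] proved the matching lower bound for deterministic gradient methods, and Zhang et al. [11] extended it to randomized ones. Faster rates are known in low dimension [14] and under eigenvalue decay [13]. Our classes restrict neither the dimension nor the multiplicities. Further MINRES-based methods appear in [22, 23].

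For linear systems, the link between polynomial approximation on a set and matrix-vector complexity goes back to Nemirovsky [15]. Randomized versions are given in [16, 17]. Separated spectra have also been exploited for structured strongly convex objectives [21]. We establish this link for non-convex optimization.

Several ingredients are borrowed. Shifted Newton systems combined with negative curvature steps come from [7], shifts of order $\sqrt{\|g\|}$ are used in [19], and our residual test is of the type used with MINRES in [20]. The lower bound adapts the construction of [11], as described in Section 4.

## 2 MINRES With Two Shifts

For a symmetric $B$ and $b\ne0$, the MINRES iterate $s_t$ minimizes $\|Bs+b\|$ over $\mathcal K_t(B,b)$. Its residual $r_t=-b-Bs_t$ satisfies
$$r_t\perp B\mathcal K_t(B,b),\qquad \|r_t\|=\min\{\|q(B)b\|:\deg q\le t,\ q(0)=1\}. \tag{3}$$
We use one further fact [2, Lemma 3.1 and Theorem 3.3]. If $t$ is the first index at which $B$ is not positive definite on $\mathcal K_t(B,b)$, then
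$$r_{t-1}\ne0,\qquad\langle r_{t-1},Br_{t-1}\rangle\le0,\qquad\langle r_{t-1},b\rangle=-\|r_{t-1}\|^2. \tag{4}$$
MINRES detects this event from the scalars of its recurrence.

Krylov subspaces are invariant under shifts. Two recurrences can therefore share the same Lanczos vectors, at one product with $H$ per iteration.

> **Algorithm 1: $\mathrm{MR}(H,b,\lambda)$**
>
> If $b=0$, return $(0,\mathrm{SOL})$. Otherwise run MINRES for $H+\lambda I$, with residuals $\tilde r_t$, and for $H+2\lambda I$, with iterates $s_t$ and residuals $r_t$. For $t=1,2,\dots$:
>
> 1. If $H+\lambda I$ is not positive definite on $\mathcal K_t(H,b)$, return $(\tilde r_{t-1},\mathrm{NPC})$.
> 2. If $\|r_t\|\le\lambda\|s_t\|$, return $(s_t,\mathrm{SOL})$.

The algorithm stops at the latest when $\mathcal K_t$ becomes invariant, since then either Step 1 applies or $r_t=0$.

### 2.1 Descent Properties

**Lemma 1.** *The vector $p$ returned by Algorithm 1 satisfies*
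$$\langle b,\alpha p\rangle+\tfrac12\langle\alpha p,H\alpha p\rangle\le-\tfrac\lambda2\|\alpha p\|^2 \tag{5}$$
*for all $\alpha\ge0$ in the NPC case, and for $0\le\alpha\le1$ in the SOL case. In the SOL case, also $\|b+Hp\|\le3\lambda\|p\|$.*

*Proof.* The NPC case follows from (4). In the SOL case, $b+Hp=-r_t-2\lambda p$, which gives the norm bound. Let $h=\langle p,(H+\lambda I)p\rangle\ge0$. Then
$$\langle b,p\rangle=-h-\lambda\|p\|^2-\langle r_t,p\rangle\le-h.$$
So the left side of (5) is at most $(\alpha^2/2-\alpha)h-\frac\lambda2\|\alpha p\|^2$. ∎

### 2.2 Complexity Analysis

The next lemma constructs a polynomial that decays quadratically along $S$. This decay avoids the logarithmic factor in the usual Krylov estimates. Nothing is assumed about negative eigenvalues.

**Lemma 2.** *Let $0<4\lambda\le\tau$, and suppose every positive $b$-relevant eigenvalue of $H$ is within $\tau/2$ of $S$. Put $j=(\lceil9\tau/\lambda\rceil+2)\,n_S(\tau)$. There is a polynomial $R$ with $\deg R\le j$ and $R(-2\lambda)=1$ that has the following property. If $v\in\mathcal K_d(H,b)$, and $w=R(H)v$ satisfies $\langle w,(H+\lambda I)w\rangle\ge0$, then*

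1. *$\|w\|\le\|v\|/2$;*
2. *$\|w\|\le\lambda\|s\|/4$ whenever $v=(H+2\lambda I)s$.*

*Proof.* Take $P$ of degree $n_S(\tau)$ from Definition 2, and let $m=\lceil9\tau/\lambda\rceil$. Define the polynomials
$$h(z)=\frac{1-P(z+3\tau/2)}{z+3\tau/2},\qquad \phi(z)=\tfrac23(z+2\lambda)h(z),\qquad R(z)=(1-\phi(z))^m\Big(\frac{h(z)}{h(-2\lambda)}\Big)^2.$$
Let $\Omega=(S+[-\tau/2,\tau/2])\cap[-2\lambda,\infty)$. This set contains $[-2\lambda,0]$, and hence every $b$-relevant eigenvalue that is at least $-2\lambda$.

On $\Omega$ we have $\frac12\le(z+3\tau/2)h(z)\le\frac32$. Therefore $0\le\phi\le1$ on $\Omega$, and $h(-2\lambda)\ge1/(3\tau)$. In particular $R$ is well defined, $R(-2\lambda)=1$, and $\deg R\le j$.

Put $\omega(z)=(z+2\lambda)/\lambda$. On $\Omega$,
$$0\le\frac{\omega h}{h(-2\lambda)}\le\frac{9\tau}{2\lambda}\phi\le\frac{m\phi}2,\qquad\text{so}\qquad 0\le\omega^2R\le\tfrac14(m\phi)^2e^{-m\phi}\le\tfrac14.$$

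Let $v_z$ be the component of $v$ in the eigenspace of $z$. By the hypothesis on $w$,
$$\|w\|^2\le\|w\|^2+\tfrac2\lambda\langle w,(H+\lambda I)w\rangle=\sum_z(2\omega(z)-1)R(z)^2\|v_z\|^2.$$
Terms with $\omega(z)<1/2$ are non-positive. Every other nonzero term has $z\in\Omega$. Since $2\omega-1\le\omega^2$,
$$\|w\|^2\le\sum_{\omega(z)\ge1/2}\frac{\|v_z\|^2}{16\,\omega(z)^2}.$$
This gives the first claim. Substituting $v_z=\lambda\omega(z)s_z$ gives the second. ∎

**Theorem 1 (Complexity of Algorithm 1).** *Under the hypotheses of Lemma 2, Algorithm 1 stops within $2j+1\le20\,n_S(\tau)\,\tau/\lambda$ iterations.*

*Proof.* Suppose it does not. Then $H+\lambda I$ is positive definite on $\mathcal K_{2j+1}(H,b)$. This space contains $R(H)r_j$ and $R(H)(H+2\lambda I)s_j$. By (3) and Lemma 2,
$$\|r_j\|\le\|R(H)b\|\le\|R(H)r_j\|+\|R(H)(H+2\lambda I)s_j\|\le\tfrac12\|r_j\|+\tfrac\lambda4\|s_j\|.$$
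So Step 2 would have stopped the algorithm at iteration $j$, a contradiction. ∎

To certify curvature, we use the variant $\mathrm{MR}_\eta$ in which the test of Step 2 is replaced by $\|r_t\|\le\eta$.

**Lemma 3.** *Let $\xi$ be uniform on the unit sphere, and let $0<\eta<1$. If $\lambda_{\min}(H)\le-2\lambda$, then $\mathrm{MR}_\eta(H,\xi,\lambda)$ returns SOL with probability at most $\eta\sqrt d$. Under the hypotheses of Lemma 2 with $b=\xi$, it stops within $j\lceil\log_2(1/\eta)\rceil+1$ iterations.*

*Proof.* Suppose SOL is returned at iteration $t$. Then $B=H+2\lambda I$ is positive definite on $\mathcal K_t$. Write $r_t=-q(B)\xi$ with $q(0)=1$ and $\deg q\le t$.

For a root $\theta$ of $q$, we have $r_t=(B-\theta I)v$ with $v\ne0$ in the complexification of $\mathcal K_t$. By (3), $\|Bv\|^2=\theta\,v^*Bv$, so $\theta>0$. Hence $q\ge1$ on $(-\infty,0]$. If $u$ is a fixed unit eigenvector of $B$ with a non-positive eigenvalue, it follows that $|\langle u,\xi\rangle|\le\|r_t\|\le\eta$. This event has probability at most $\eta\sqrt d$.

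For the second claim, let $i=\lceil\log_2(1/\eta)\rceil$ and suppose the algorithm survives iteration $ij+1$. Applying Lemma 2 $i$ times gives $\|r_{ij}\|\le\|R(H)^i\xi\|\le\eta$, a contradiction. ∎

The following values of the halving degree are derived in Appendix A.

**Proposition 1.** *The following hold for all sufficiently small $\tau$.*

1. *If $S=[0,L]$ with $L>0$, then $n_S(\tau)\asymp\sqrt{L/\tau}$.*
2. *If $S$ has $r$ points, then $r\le n_S(\tau)<2r$. If $S$ is infinite, then $n_S(\tau)\to\infty$ as $\tau\to0$.*
3. *If $S=[0,\ell]\cup[\mu,L]$, with $L\ge2\mu>0$ and $0\le\ell\le\mu^2/(8L)$, then*
$$n_S(\tau)\asymp\sqrt{\Big(1+\frac\ell\tau\Big)\frac L\mu}\;\log\frac L{\ell+\tau}.$$
4. *Let $a\ge4$, and let $S$ consist of the points whose orbit under $z\mapsto az(1-z)$ stays in $[0,1]$. Then $n_S(\tau)$ is of order $\tau^{-\beta}$, where $\beta=\log2/\log a$, with constants depending only on $a$.*

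## 3 Newton-MR: Algorithm and Convergence Analysis

### 3.1 Blanket Assumptions

**Assumption 1 (Smoothness).** $f$ is twice continuously differentiable, $\|H(x)-H(y)\|\le L_H\|x-y\|$ for all $x,y$, and $f(x_0)-f^\star\le\Delta$.

**Assumption 2 (Location of the Spectrum).** For every $x$, each positive $g(x)$-relevant eigenvalue of $H(x)$ is within $\sqrt{L_H\|g(x)\|}$ of the spectral set $S$.

Both assumptions remain true when $L_H$ is increased. The algorithm starts from an arbitrary guess $M_0>0$, and we assume $M_0\le L_H$. Otherwise the bounds hold with $M_0$ in place of $L_H$.

If $f(x)\le f(x_0)$, a unit step along $-g(x)$ shows that
$$\Delta\ge\|g(x)\|-\tfrac12\big(L+\sqrt{L_H\|g(x)\|}\big)-\tfrac16L_H.$$
Hence $\|g\|=O(1)$ on this sublevel set.

**Example 1.** Let $f(x)=\varphi(x)+\frac\varrho2\|Ex-b\|^2$, where $\|\nabla^2\varphi\|\le\ell$ and the nonzero eigenvalues of $E^\top E$ lie in $[1,\kappa]$. For $\varrho\ge64\kappa\ell$, Weyl's inequality gives Assumption 2 with $S=[0,\ell]\cup[\varrho/2,2\kappa\varrho]$. For fixed $\Delta$, the penalty parameter then enters $\mathcal Q_S$ through $\log\varrho$. It enters the bound of [8] through $\sqrt\varrho$.

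We now compare with [1], whose Assumption 2 is the Lipschitz condition above. Assumptions 1 and 3 of [1] require the following for every $x\in\mathbb R^d$.

- **(A)** The $g(x)$-relevant eigenvalues of $H(x)$ have modulus at most $L_g$.
- **(B)** Whenever $H(x)$ is positive definite on $\mathcal K_t(H(x),g(x))$, we have $\langle s,H(x)s\rangle\ge\sigma\|s\|^2$ on that subspace, for a fixed $\sigma>0$.

Condition (A) alone gives our Assumption 2 with $S=[0,L_g]$. Condition (B) gives much more.

**Proposition 2.** *Under Assumption 1, (A) and (B), Assumption 2 holds with $S=\{0\}\cup[\sigma,\max\{L_g,2\sigma\}]$. Moreover, for all $x$,*
$$\lambda_{\min}(H(x))\ge-\frac{L_H}\sigma\|g(x)\|,\qquad f(x)-f^\star\le\frac{\|g(x)\|^2}{2\sigma}. \tag{6}$$

*Proof.* Where $g\ne0$, let $\kappa=\langle g,Hg\rangle/\|g\|^2$. By (B) with $t=1$, $\kappa$ takes no value in $(0,\sigma)$.

Let $X_t(x)$ be the gradient flow started at $x$. It exists for all $t\ge0$, because $\int\|\dot X_t\|^2dt\le f(x)-f^\star$. If $g(x)\ne0$, the flow never meets a stationary point, and $\frac d{dt}\|g\|=-\kappa\|g\|$ along it. By continuity, either $\kappa\le0$ for all $t$ or $\kappa\ge\sigma$ for all $t$. In the first case $\|g\|$ never decreases, so $f(X_t)\to-\infty$, which is impossible. Thus $\kappa\ge\sigma$ wherever $g\ne0$, and
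$$\|g(X_t(x))\|\le e^{-\sigma t}\|g(x)\|.$$
Consequently $X_t(x)$ converges to a stationary point $\pi(x)$ with $\|x-\pi(x)\|\le\|g(x)\|/\sigma$.

Let $\bar x$ be stationary, and let $H(\bar x)u=zu$ with $z\ne0$ and $u\ne0$. Then $g(\bar x+tu)=tzu+o(t)$, so $\kappa(\bar x+tu)\to z$ and $z\ge\sigma$. By Weyl's inequality, every eigenvalue of $H(x)$ is therefore within $L_H\|g(x)\|/\sigma$ of $\{0\}\cup[\sigma,\infty)$. This proves the first bound in (6). An eigenvalue in $(0,\sigma)$ is within
$$\min\{\sigma,L_H\|g(x)\|/\sigma\}\le\sqrt{L_H\|g(x)\|}$$
of $\{0,\sigma\}$. Together with (A), this proves Assumption 2.

The Jacobian $J_t$ of $X_t$ solves $\dot J_t=-H(X_t)J_t$. The first bound in (6) gives $\|J_t\|\le\exp(L_H\|g(x)\|/\sigma^2)$, so $\pi$ is locally Lipschitz. Since $\pi(x)$ is stationary, $f(\pi(y))-f(\pi(x))=o(\|y-x\|)$. Hence $f\circ\pi$ is constant, and the constant is $f^\star$ because $f\circ\pi\le f$. Finally,
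$$f(x)-f^\star=\int_0^\infty\|g(X_t)\|^2dt\le\frac{\|g(x)\|^2}{2\sigma}.\qquad∎$$

The proof uses (B) at all points, which is how [1] states it. It would not apply if (B) were imposed only at the iterates. Among our theorems, only Theorem 4 uses (B).

### 3.2 Newton-MR With a First-order Guarantee

An iteration consists of one or more *passes* on the same quadratic model. After an NPC direction or an overly long solution, we double both the shift and the admissible length and solve again. This takes the place of the forward-tracking line search of [1], and it also controls the next gradient.

> **Algorithm 2: Newton-MR**
>
> Input: $x_0$, $\varepsilon$, $M_0$. For $k=0,1,\dots$, while $\|g_k\|>\varepsilon$:
>
> 1. Set $\lambda=\frac14\sqrt{M_k\max\{\|g_k\|,\varepsilon\}}$, $u=0$ and $D=0$.
> 2. Set $\rho=\lambda/M_k$, and obtain $p$ from $\mathrm{MR}(H_k,g_k+H_ku,\lambda)$. If the type is SOL and $\|p\|\le\rho$, the pass is *interior*. Otherwise it is a *boundary* pass, and $p$ is rescaled to length $\rho$.
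> 3. Set $u\leftarrow u+p$ and $D\leftarrow D+\lambda\|p\|^2/4$. If $f(x_k+u)>f(x_k)-D$, reject.
> 4. After a boundary pass, double $\lambda$ and return to Step 2.
> 5. If $\|g(x_k+u)\|\le4\lambda\rho$, accept. Otherwise reject.
>
> Accepting sets $(x_{k+1},M_{k+1})=(x_k+u,M_k)$. Rejecting sets $(x_{k+1},M_{k+1})=(x_k,2M_k)$. Either ends the iteration.

To each pass we attach a *level* $e$ and a *weight* $w$:
$$e=16\lambda\rho,\qquad w=\lambda\rho^2=\frac{e^{3/2}}{64\sqrt{M_k}}. \tag{7}$$
The first pass of iteration $k$ has level $\max\{\|g_k\|,\varepsilon\}$. Step 4 multiplies the level by $4$ and the weight by $8$.

#### 3.2.1 Optimal Iteration Complexity

**Lemma 4.** *Under Assumption 1, $M_k\le48L_H$ for all $k$, and $O(1)$ iterations are rejected. Each iteration has $O(\log(1/\varepsilon))$ passes.*

*Proof.* Consider Step 3 of a pass with parameters $\lambda,\rho$. The earlier steps of this iteration have lengths $\rho/2,\rho/4,\dots$. If $h$ is the greatest step length so far in this iteration, then
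$$\|u\|\le\min\{2\rho,3h\},\qquad D\ge\lambda h^2/8.$$
Summing (5) over the passes gives $\langle g_k,u\rangle+\frac12\langle u,H_ku\rangle\le-2D$.

Suppose $M_k\ge24L_H$. The Taylor remainder is at most
$$\tfrac16L_H\|u\|^3\le3L_H\rho h^2\le\lambda h^2/8\le D,$$
so Step 3 does not reject. After an interior pass, Lemma 1 gives
$$\|g(x_k+u)\|\le3\lambda\rho+2L_H\rho^2\le4\lambda\rho,$$
so Step 5 does not reject either. This proves the first two claims.

Every pass that is followed by another in the same iteration is a boundary pass that survived Step 3. It therefore has $w\le4\Delta$. The weights start at or above $\varepsilon^{3/2}/(64\sqrt{48L_H})$ and grow by a factor of $8$, which proves the last claim. ∎

An interior pass may decrease $f$ very little. We charge it to an earlier boundary pass.

**Lemma 5.** *Under Assumptions 1 and 2, consider any finite initial sequence of iterations. Apart from $O(\log(1/\varepsilon))$ exceptional passes, the weights of all passes sum to at most $260\Delta$.*

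*Proof.* Declare the passes of rejected iterations exceptional. List the remaining passes in order, with levels $e_i$ and weights $w_i$. Append the level at which the next iteration would start.

A boundary pass has $e_{i+1}=4e_i$. By Step 3, the weights of these passes sum to at most $4\Delta$.

An interior pass has $e_i>\varepsilon$, and by Step 5 it has $e_{i+1}\le\max\{\varepsilon,e_i/4\}$. Let its *threshold* $E$ be the largest number $4^l\varepsilon$, $l=0,1,\dots$, that is less than $e_i$. Then
$$e_{i+1}\le E<e_i\le4E.$$

Levels rise only at boundary passes. So between two successive interior passes with threshold $E$, there is a boundary pass $i'$ with $e_{i'}\le E<4e_{i'}$. Charge the later interior pass $i$ to $i'$. Since $e_{i'}$ determines $E$, no pass is charged twice. Since $e_i\le16e_{i'}$ and $M_k$ never decreases, (7) gives $w_i\le64w_{i'}$. These interior passes thus have total weight at most $256\Delta$.

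The first interior pass with each threshold is declared exceptional. All levels are $O(1)$: a first pass has level $\max\{\|g_k\|,\varepsilon\}$, and any other pass follows one of weight at most $4\Delta$. Hence only $O(\log(1/\varepsilon))$ thresholds occur. ∎

**Theorem 2 (Iteration Complexity of Algorithm 2).** *Under Assumptions 1 and 2, Algorithm 2 reaches $\|g_k\|\le\varepsilon$ after at most*
$$C\Delta\sqrt{L_H}\,\varepsilon^{-3/2}+O(\log(1/\varepsilon))$$
*passes. The same bound holds for iterations, function values and gradients.*

*Proof.* By (7) and Lemma 4, every weight is at least $c\,\varepsilon^{3/2}/\sqrt{L_H}$. Apply Lemma 5. ∎

#### 3.2.2 Optimal Operation Complexity

**Theorem 3 (Operation Complexity of Algorithm 2).** *Under Assumptions 1 and 2, Algorithm 2 uses at most*
$$C\,\mathcal Q_S(\varepsilon)+O\big(\varepsilon^{-1/4}\log(1/\varepsilon)\big)$$
*operations.*

*Proof.* For a pass of level $e$, put $\tau=7\sqrt{L_He}\ge\gamma$. Then $4\lambda=\sqrt{M_ke}\le\tau$ and $\sqrt{L_H\|g_k\|}\le\tau/2$. The vector $g_k+H_ku$ lies in $\mathcal K_d(H_k,g_k)$, so its relevant eigenvalues are $g_k$-relevant. Theorem 1 therefore applies, with $\tau/\lambda=28\sqrt{L_H/M_k}$. The pass costs at most
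$$C\,n_S\big(7\sqrt{L_He}\big)\sqrt{L_H/M_k} \tag{8}$$
operations.

By (2), $n_S(\tau)\le\mathcal Q_S(\varepsilon)\tau^3/(\Delta L_H^2)$. With (7), this bounds (8) by $C\mathcal Q_S(\varepsilon)\,w/\Delta$. By Lemma 5, the non-exceptional passes cost at most $C\mathcal Q_S(\varepsilon)$ in total. By (1) and (8), each exceptional pass costs $O(\varepsilon^{-1/4})$. ∎

Since $\mathcal Q_S(\varepsilon)\ge K_\varepsilon$, the second term is of lower order for every $S$. On the class considered in [1], the algorithm is much faster than this bound.

**Theorem 4 (Complexity Under Krylov Regularity).** *Under Assumption 1, (A) and (B), Algorithm 2 stops after $O(\log\log(1/\varepsilon))$ iterations and $O(\log(1/\varepsilon))$ operations. Its output satisfies $\|g\|\le\varepsilon$ and $\lambda_{\min}(H)\ge-L_H\varepsilon/\sigma$.*

*Proof.* The curvature bound is in (6). By Proposition 2, Proposition 1(3), (1) and (8), a pass of level $e$ costs $O(\log(2+1/e))$.

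Suppose iteration $k$ has more than one pass. Its first pass is then a boundary pass that survived Step 3. By (6) and (7),
$$c\,\|g_k\|^{3/2}/\sqrt{L_H}\le f(x_k)-f^\star\le\|g_k\|^2/(2\sigma).$$
Hence $\|g_k\|\ge c\sigma^2/L_H$, and all levels and weights in this iteration are bounded below independently of $\varepsilon$. So the iteration has $O(1)$ passes, costs $O(1)$, and decreases $f$ by a fixed amount if accepted. There are therefore $O(1)$ such iterations. There are also only $O(1)$ rejected single-pass iterations, each costing $O(\log(1/\varepsilon))$.

The remaining iterations are accepted and consist of one interior pass. They form $O(1)$ runs of consecutive indices. In each of them, Step 5 gives $\|g_{k+1}\|\le\|g_k\|/4$. Step 3 and (6) give $\lambda\|p\|^2\le2\|g_k\|^2/\sigma$. By Lemma 1,
$$\|g_{k+1}\|\le\Big(3+\frac{L_H}{2M_0}\Big)\lambda\|p\|=O\big(\sqrt\lambda\,\|g_k\|\big)=O\big(\|g_k\|^{5/4}\big).$$
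After $O(1)$ iterations of a run, we thus have $\|g_k\|\le1/2$ and $\|g_{k+1}\|\le\|g_k\|^{9/8}$. From then on, the numbers $\log(1/\|g_k\|)$ grow geometrically, and they stay below $\log(1/\varepsilon)$ until termination. There are $O(\log\log(1/\varepsilon))$ of them, and their sum is $O(\log(1/\varepsilon))$. ∎

Assumptions 4 and 5 of [1] are not needed here.

### 3.3 Newton-MR With a Second-order Guarantee

Fix $\delta\in(0,1)$, and modify Algorithm 2 so that it continues when $\|g_k\|\le\varepsilon$. In that case, the first pass calls $\mathrm{MR}_\eta(H_k,\xi,\lambda)$ with a fresh uniform unit vector $\xi$ and $\eta=\delta/((k+2)^2\sqrt d)$. If the type is SOL, return $x_k$. If it is NPC, choose the sign of $p$ so that $\langle g_k,p\rangle\le0$, and treat the pass as a boundary pass.

**Theorem 5 (Second-order Complexity).** *Suppose Assumption 1 holds, and Assumption 2 holds for all positive eigenvalues. The modified algorithm obeys the bound of Theorem 2 and uses $O\big(\mathcal Q_S(\varepsilon)\log(d/(\delta\varepsilon))\big)$ operations. With probability at least $1-\delta$, its output satisfies*
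$$\|g\|\le\varepsilon,\qquad\lambda_{\min}(H)\ge-\sqrt{12L_H\varepsilon}.$$

*Proof.* The new steps satisfy (5), and interior passes still have level greater than $\varepsilon$. So Lemmas 4 and 5 and Theorem 2 remain valid, with the final call counted as exceptional. In particular $k=O(\varepsilon^{-3/2})$. By Lemma 3, the bound (8) grows by at most a factor $O(\log(d/(\delta\varepsilon)))$.

At termination, $2\lambda=\frac12\sqrt{M_k\varepsilon}\le\sqrt{12L_H\varepsilon}$. By Lemma 3, the probability of a false certificate is at most $\sum_k\delta/(k+2)^2\le\delta$. ∎

For $S=\{0\}\cup[\mu,L]$, this is $\tilde O(\varepsilon^{-3/2})$. In [1, Corollary 4], that rate requires both Krylov regularity properties and a benign saddle property.

## 4 A Matching Lower Bound

A query $(x,v)$ returns $f(x)$, $g(x)$ and $H(x)v$. Algorithms may use any measurable randomized rule, and they may know $S$, $L_H$ and $\Delta$. We take $x_0=0$.

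We follow the design of Zhang et al. [11] for an interval spectrum, which builds on [6, 10]. Quadratic blocks are obtained from the dual of a polynomial approximation problem and joined by gates, so that they must be solved in order. The simulation of adaptive queries by Gaussian vectors follows [11, 18].

Two further steps are needed for general $S$. Lemma 6 relates approximation of $1/z$ to the halving degree on an arbitrary set. Lemma 7 deforms the function near its minimizer so that Assumption 2 holds everywhere.

Until Theorem 6, we normalize $\tau=1$ and put $\Sigma=S+[1,2]$ and $J=\lceil n_S(1)/3\rceil$.

**Lemma 6.** *There are a diagonal matrix $A\in\mathbb R^{\nu\times\nu}$ with diagonal entries in $\Sigma$, and vectors $a,b$, such that*
$$\|b\|=1,\qquad\|a\|\le30,\qquad\langle b,A^{-1}a\rangle=3,\qquad b\perp\mathcal K_J(A,a).$$

*Proof.* Suppose a polynomial $q$ of degree less than $J$ satisfies $|q(z)-1/z|\le1/10$ on $\Sigma$. Then $|q/q(1)|\le2/3$ on $\Sigma\cap[2,\infty)$. Factor
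$$q(z)/q(1)=\prod_i\big(1-\theta_i(z-1)\big),\qquad\theta_i\in\mathbb C.$$
Replace each $\theta_i$ by its nearest point in $[0,1]$, and call the new product $\tilde q$. For $z\ge2$ we have $1/(z-1)\in[0,1]$, so no factor grows in modulus. Also $0\le\tilde q\le1$ on $[1,2]$. Thus $|\tilde q|\le1$ on $\Sigma$, while
$$\tilde q(0)\ge1+\sum_i\theta_i\ge2-\tilde q(2)\ge\tfrac43.$$
The polynomial $(\tilde q/\tilde q(0))^3$ is bounded by $27/64$ on $\Sigma$ and has degree less than $n_S(1)$. This contradicts Definition 2.

So the best uniform error $E$ in approximating $1/z$ on $\Sigma$ by polynomials of degree less than $J$ exceeds $1/10$. By duality for uniform approximation, there are finitely many points $z_i\in\Sigma$ and weights $w_i$ with
$$\sum|w_i|=1,\qquad\sum w_iz_i^l=0\quad(0\le l<J),\qquad\sum w_i/z_i=E.$$
Take $A=\operatorname{diag}(z_i)$, $b_i=\operatorname{sign}(w_i)\sqrt{|w_i|}$ and $a_i=(3/E)\sqrt{|w_i|}$. ∎

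Write $A=A_0+A_1$, where $A_0$ and $A_1$ are diagonal with entries in $S$ and $[1,2]$, respectively. Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Fix a smooth $\varphi\ge0$ whose derivative has compact support, takes values in $[0,1]$, and equals $1$ on $[-2000,2000]$.

Let $m\ge T\ge2$. We work in $\mathbb R^{\nu\times m}$ with the Frobenius inner product, where $A$ acts by left multiplication. For $x$ with columns $x_i$, put $y_i=\langle b,x_i\rangle$ and $z_i=\langle a,x_i\rangle$. Let $x^*$ have its first $T$ columns equal to $A^{-1}a$ and the others zero. With $u=x-x^*$ and $R_0=C_1T$, define
$$\begin{aligned}
\Phi(x)&=\varphi(z_1)+\sum_{i=2}^T\psi(y_{i-1})\varphi(z_i),\\
F_0(x)&=\tfrac12\langle x,Ax\rangle-\big(1-\psi(\|x\|/R_0)\big)\Phi(x),\\
F(x)&=F_0(x)-\tfrac12(1-\|u\|)_+^3\,\langle u,A_1u\rangle.
\end{aligned}$$
Let $\mathcal B$ be the closed unit ball around $x^*$.

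**Lemma 7.** *For suitable absolute constants $C_0,C_1\ge1$:*

1. *$F$ has a $C_0$-Lipschitz Hessian, and $F(0)-\inf F\le C_0T$.*
2. *Outside $\mathcal B$, $\|\nabla F\|>1$. On $\mathcal B$, $y_T\ge2$ and $\|x\|<R_0/2$.*
3. *$\|\nabla^2F(x)-A_0\|\le C_0\|\nabla F(x)\|^{1/2}$ for all $x$.*

*Proof.* (1) The odd-numbered terms of $\Phi$ depend on disjoint sets of columns, and so do the even-numbered terms. Hence $|\Phi|\le CT$, $\|\nabla\Phi\|\le C\sqrt T$, and the second and third derivatives of $\Phi$ have norm at most $C$. For $l\le3$, the $l$th derivative of the cutoff $1-\psi(\|x\|/R_0)$ has norm at most $C/R_0^l$. So the product obeys the same bounds as $\Phi$, uniformly in $C_1\ge1$.

On $\mathcal B$, expanding $(1-\|u\|)^3$ writes $F-F_0$ as a quadratic form plus positively homogeneous terms of degrees $3$, $4$ and $5$. Their third derivatives are bounded by $C$ for $0<\|u\|<1$. The function $F-F_0$ is $C^2$ at $u=0$, and it vanishes with two derivatives on $\partial\mathcal B$. It is therefore bounded and has a $C$-Lipschitz Hessian. This proves (1).

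(2) Suppose $\|\nabla F_0(x)\|\le1$. Since $A\succeq I$, we have $\|x\|\le1+C\sqrt T$. Choose $C_1$ so that $R_0/2$ exceeds both this bound and $30\sqrt T+2$. The cutoff then equals $1$ near $x$.

We show by induction on $i\le T$ that $\varphi'(z_i)=1$ and $y_i\ge2$. Given the claim for smaller indices, column $i$ of the gradient yields
$$x_i=A^{-1}\big(\varphi'(z_i)a+\beta b+v\big),\qquad\|v\|\le1.$$
Here $\beta=\psi'(y_i)\varphi(z_{i+1})\ge0$ for $i<T$, and $\beta=0$ for $i=T$. Cauchy–Schwarz gives $\langle b,A^{-1}b\rangle\ge9/900$, so
$$y_i\ge3\varphi'(z_i)+\beta/100-1.$$
If $\beta>0$, then $y_i<1$, and so $\beta<200$. In all cases, $|z_i|\le900+600+30<2000$. Hence $\varphi'(z_i)=1$ and $y_i\ge2$, which completes the induction.

It follows that $\nabla F_0(x)=Au$, so $x\in\mathcal B$. Since $F=F_0$ outside $\mathcal B$, the first statement follows. The second follows from $y_T(x^*)=3$ and $\|x^*\|\le30\sqrt T$.

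(3) Outside $\mathcal B$, the left side is at most $C$, and (2) applies. For $\|u\|\le2$, we have $y_i\ge1$ and $|z_i|\le960$ for all $i\le T$. There, $F_0=F_0(x^*)+\frac12\langle u,Au\rangle$. Thus $\nabla^2F(x^*)=A_0$, and $\|\nabla^2F(x)-A_0\|\le C\|u\|$ by (1). With $s=\|u\|\le1$,
$$\langle\nabla F(x),u\rangle=\langle u,A_0u\rangle+\big(1-(1-s)^3+\tfrac32s(1-s)^2\big)\langle u,A_1u\rangle\ge s^3.$$
So $\|u\|\le\|\nabla F(x)\|^{1/2}$ on $\mathcal B$, which proves (3). ∎

**Lemma 8.** *Let $N=TJ$ and $m=\lceil512N\nu TR_0^2\rceil$, and let $U$ be a Haar-distributed orthogonal map of $\mathbb R^{\nu\times m}$. Run any deterministic algorithm on $F\circ U^{-1}$. With probability at least $3/4$, none of its first $N$ query points lies in $U\mathcal B$.*

*Proof.* Draw independent standard Gaussian matrices $\xi_1,\dots,\xi_{2N}$, and sample $U$ gradually. At each moment, $U$ is fixed on a subspace $V$, initially $\{0\}$. Conditionally on the past, it is a uniformly random isometry from $V^\perp$ onto $(UV)^\perp$.

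If a queried vector has a nonzero component orthogonal to $UV$, the direction of that component has a preimage uniform on the unit sphere of $V^\perp$. We generate it by projecting an unused $\xi_j$ onto $V^\perp$ and normalizing. The function value is then determined. To return the two vector answers, we extend $U$ to their preimages using independent randomness. Each step preserves the conditional law above, so the run has the correct distribution. The space $V$ is spanned by the $\xi_j$ used so far and the preimages of the answers.

Let $Z\subset\mathbb R^m$ be the span of all rows of all the $\xi_j$. Let $\mathcal G$ be the space of matrices whose rows lie in $Z$. It contains every $\xi_j$, and $A\mathcal G\subset\mathcal G$.

The subspace $Z$ is uniformly random of dimension $2N\nu$. So the squared norms of the projections onto $Z$ of the first $T$ coordinate vectors have expected sum $2N\nu T/m$. Let $\Pi$ keep the first $T$ columns of a matrix. By Markov's inequality, with probability at least $3/4$,
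$$\|\Pi w\|\le\|w\|/(8R_0)\qquad\text{for all }w\in\mathcal G. \tag{9}$$
Assume (9) from now on.

For $t=(i-1)J+l$ with $1\le i\le T$ and $0\le l<J$, let $\mathcal E_t$ consist of the matrices whose column $i$ lies in $\mathcal K_l(A,a)$ and whose later columns vanish. Let $\mathcal E_N$ be the range of $\Pi$. These spaces are nested, and $A\mathcal E_t\subset\mathcal E_{t+1}$.

We show by induction that $V\subset\mathcal E_t+\mathcal G$ after $t$ queries, and that all these query points avoid $U\mathcal B$. Let $x,v\in\mathcal E_t+\mathcal G$ be the preimages of the two vectors in query $t+1$.

If $\|x\|>R_0$, then $x\notin\mathcal B$. The answers have preimages $Ax$ and $Av$, which lie in $\mathcal E_{t+1}+\mathcal G$.

Otherwise, write $x=x'+w$ with $x'\in\mathcal E_t$ and $w\in\mathcal G$. Since $(I-\Pi)w=(I-\Pi)x$, (9) gives $\|w\|\le2R_0$ and $\|\Pi w\|\le1/4$. Since $b\perp\mathcal K_l(A,a)$, we get $|y_{i'}|\le1/4$ for $i\le i'\le T$. So $x\notin\mathcal B$, and near $x$ the function $\Phi$ depends only on $x_1,\dots,x_{i-1}$ and $z_i$.

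Consequently, $\nabla F(x)$ and $\nabla^2F(x)v$ are combinations of $x$, $v$, $Ax$, $Av$, matrices supported on the first $i-1$ columns, and the matrix whose only nonzero column is $a$ in position $i$. All of these lie in $\mathcal E_{t+1}+\mathcal G$. ∎

**Theorem 6 (Lower Bound).** *There is an absolute constant $c>0$ with the following property. Fix a spectral set $S$ and $L_H,\Delta>0$, and let $\varepsilon$ be sufficiently small. In some dimension, for every randomized algorithm making at most $c\,\mathcal Q_S(\varepsilon)$ queries, there is an $f$ on which its output has $\|g\|>\varepsilon$ with probability at least $3/4$. This $f$ satisfies Assumption 1, and it satisfies Assumption 2 for all eigenvalues.*

*Proof.* The supremum in (2) is at least $\gamma^{-3}$. By (1), values of $\tau$ bounded away from zero contribute a bounded amount. So for small $\varepsilon$ there is a $\tau\ge\gamma$ that attains half the supremum and satisfies
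$$T:=\big\lfloor\Delta L_H^2/(C_0^5\tau^3)\big\rfloor\ge2.$$
Construct $F$ for the set $S/\tau$, so that $J=\lceil n_S(\tau)/3\rceil$. Put
$$f(x)=\tau\alpha^2F(U^{-1}x/\alpha),\qquad\alpha=C_0^2\tau/L_H.$$

By Lemma 7, the Hessian of $f$ has Lipschitz constant at most $C_0\tau/\alpha\le L_H$, and the initial gap is at most $C_0T\tau\alpha^2\le\Delta$. By Weyl's inequality, each eigenvalue of $H(x)$ is within
$$C_0\tau\sqrt{\|g(x)\|/(\tau\alpha)}=\sqrt{L_H\|g(x)\|}$$
of $S$. Outside $\alpha U\mathcal B$, we have $\|g\|>\tau\alpha\ge\varepsilon$.

Treat the output as one more query, and apply Lemma 8 for each value of the algorithm's random seed. By averaging, some $U$ makes an algorithm with at most $TJ-1$ queries fail with probability at least $3/4$. Finally, $TJ-1\ge Tn_S(\tau)/6\ge c\,\mathcal Q_S(\varepsilon)$. ∎

**Corollary 1 (Optimality for Every Spectral Set).** *For every spectral set $S$ and all sufficiently small $\varepsilon$, the dimension-free minimax operation complexity under Assumptions 1 and 2 is $\asymp\mathcal Q_S(\varepsilon)$, and Algorithm 2 attains it. The $\Theta$ entries of Table 1 hold. The complexity is $O(\varepsilon^{-3/2})$ if and only if $S$ is finite.*

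*Proof.* Combine Theorems 3 and 6. Each explicit order in Proposition 1 is nonincreasing in $\tau$, so in those cases $\mathcal Q_S(\varepsilon)$ is of order $n_S(\gamma)K_\varepsilon$. If $S$ is infinite, then $\mathcal Q_S(\varepsilon)/K_\varepsilon\ge n_S(\gamma)\to\infty$. ∎

## 5 Conclusions

For a Lipschitz Hessian, the operation complexity of finding a stationary point is determined by the halving degree of the set near which the positive eigenvalues lie. A single Newton-MR variant is optimal for all such sets. On the narrower class of [1], it improves the operation bound from $O(\varepsilon^{-3/2})$ to $O(\log(1/\varepsilon))$. Our lower bound needs high dimension and large multiplicities. We have not determined for which sets the logarithmic factor in Theorem 5 is necessary.

## Appendix A: Proof of Proposition 1

We use the Bernstein–Walsh inequality [24, Section 5.5]. If $|q|\le1$ on a compact set $E\subset\mathbb R$ of positive capacity, then $\log|q(z)|\le\deg q\cdot\Gamma_E(z)$, where $\Gamma_E$ is the Green function of $\mathbb C\setminus E$ with pole at infinity. For an interval of length $l$, we have $\Gamma_E(z)\le C\sqrt{h/l}$ within distance $h$ of an endpoint.

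**(1)** The upper bound is (1). For the lower bound, apply Bernstein–Walsh to $2P$ on $[\tau,L+2\tau]$, at $z=0$.

**(2)** For finite $S$, the polynomial
$$\Big(1-\frac z{2\tau}\Big)\prod_{s\in S\setminus\{0\}}\Big(1-\frac zs\Big)^2$$
has degree $2r-1$. For small $\tau$, it lies in $[0,\frac12]$ on $[\tau,2\tau]$ and is $O(\tau)$ on the other intervals.

Conversely, suppose $S$ contains $r$ distinct points, and $P$ as in Definition 2 has degree less than $r$. Lagrange interpolation bounds the coefficients of $P(\cdot+\tau)$ independently of $\tau$. For small $\tau$, this contradicts $P(0)-P(\tau)\ge1/2$.

**(3)** Let $\ell'=\ell+2\tau$, with $\tau$ so small that $\ell'\le\mu^2/(6L)$. Let $q$ be a Chebyshev polynomial for $[\mu,2L]$, normalized by $q(0)=1$, with $|q|\le\ell'/(4L)$ on that interval. Degree $C\sqrt{L/\mu}\log(L/\ell')$ suffices, and $0\le q\le1$ on $[0,\mu]$.

The polynomial $1-(1-z/\ell')q(z)$ vanishes at $0$ and maps $S+[\tau,2\tau]$ into $[\tau/\ell',3/2]$. Composing it with a Chebyshev polynomial for this last interval, of degree $C\sqrt{\ell'/\tau}$, gives the upper bound.

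For the lower bound, let $P$ be as in Definition 2, with degree $n$. Bernstein–Walsh on $[\mu+\tau,L+\tau]$ gives $\log|2P|\le Cn\sqrt{\mu/L}$ on the disc $|z|\le\mu/2$. Put $I=[\tau,\ell']$ and $\varrho=\mu/(2\ell')$, so that $\varrho\ge\max\{6,\sqrt{L/\ell'}\}$. The filled ellipse $\{\Gamma_I\le\log\varrho\}$ lies in that disc and contains $0$. Since $\log|2P|\le0$ on $I$, the maximum principle gives
$$\log2\le Cn\sqrt{\mu/L}\;\frac{\Gamma_I(0)}{\log\varrho}\le Cn\,\frac{\sqrt{\mu/L}\,\sqrt{\tau/(\ell+\tau)}}{\log(L/\ell')}.$$

**(4)** Let $W(z)=az(1-z)$ and $Y(h)=-W(-h)=ah(1+h)$. Superscripts on $W$ and $Y$ denote iteration. We have $W(S)\subset S$, and $\operatorname{dist}(z,S)\le h$ implies $\operatorname{dist}(W(z),S)\le Y(h)$.

Let $k$ be least with $a^k\tau\ge2$, and put $\theta=Y^k(\tau/2)\ge1$. The polynomial $q(z)=W^k(z-3\tau/2)$ satisfies $|q|\le1+\theta\le2\theta$ on $S+[\tau,2\tau]$, while $|q(0)|=Y^k(3\tau/2)\ge3\theta$. Using $(q/q(0))^2$ gives $n_S(\tau)\le2^{k+1}=O(\tau^{-\beta})$.

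The set $S$ is the filled Julia set of $W$, so $\Gamma_S\circ W=2\Gamma_S$ [24, Section 6.5]. Now let $k$ be least with $Y^k(\tau)\ge1$. Then $Y^k(\tau)\le2a$, so $\Gamma_S(-\tau)=O(2^{-k})$. Also $Y^i(\tau)\le4^{i-k+1}$ for $i<k$, which gives
$$1\le Y^k(\tau)=a^k\tau\prod_{i<k}\big(1+Y^i(\tau)\big)\le e^{4/3}a^k\tau.$$
Hence $\Gamma_S(-\tau)=O(\tau^\beta)$. Bernstein–Walsh applied to $2P(\cdot+\tau)$ gives $\log2\le n_S(\tau)\,\Gamma_S(-\tau)$, and the lower bound follows. ∎
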